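# Optimal Design-Based Estimation and Exact Inference for Randomized Trials with Varying Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In paired trials with unequal cluster sizes, averages of within-pair contrasts can be inconsistent for the sample average treatment effect (SATE), while the consistent Hájek estimator is exposed to variation between pairs. We show that no estimator avoids both defects, and we then optimize the design and the estimator together. Our main theorem identifies every quadratic variance guarantee that an unbiased experiment can meet, allowing adaptive assignment and nonlinear estimation. Up to a sharp factor of $\pi/2$, the only restriction is on the diagonal of the quadratic form. We obtain the exact finite-sample efficiency bound under any working covariance. A semidefinite program comes within $\pi/2$ of the bound, and approximating it more closely is NP-hard. Pair randomization is inefficient exactly when the within-pair correlation exceeds the ratio of the smaller to the larger cluster size, and it can be arbitrarily worse than coin flipping. The Gaussian experiments behind the theorem admit a score test that is exact under constant effects and asymptotically conservative under heterogeneity. For a subclass of them, the Wald lower bound for the SATE is valid at every sample size when effects are nonnegative, with no condition on outcomes or cluster sizes.

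*Keywords:* covariate balance, efficiency bound, Gaussian isoperimetry, heterogeneous treatment effect, matched pairs

## 1 Introduction

Pair matching is a standard recommendation for cluster randomized trials (Imai et al. 2009). Wang and Hansen (2024) showed that the usual analyses of such trials, which average within-pair contrasts, can miss the SATE by a constant when cluster sizes differ within pairs. They recommend the Hájek estimator. That estimator, however, gives the two clusters of a pair different weights. A pair's common outcome level then fails to cancel, and variation that matching was meant to remove returns to the standard error.

This raises a basic question. How precise can an experiment be if it must estimate a prescribed weighted average of arbitrarily heterogeneous effects? Most work fixes the design and improves the estimator, or the reverse. Section 3 shows that in paired trials no choice of estimator resolves the conflict.

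We answer the question by choosing both. Let $w_i$ be the share of the population in cluster $i$, let $Y$ be the vector of observed outcomes, and name any positive semidefinite matrix $C$. We ask for an unbiased experiment for which $4Y^\top CY$ is a valid variance estimate. Theorem 1 shows that

$$C_{ii}\ge w_i^2\ \text{ for all } i\ \text{ is necessary},\qquad C_{ii}\ge \tfrac{\pi}{2}w_i^2\ \text{ for all } i\ \text{ is sufficient}.$$

The construction is to draw $a\sim\mathcal N(0,C)$, assign treatment by the signs of $a$, and use the magnitudes of $a$ as analysis weights. Unbiasedness requires the weights to equal $w$ only on average, and this freedom removes the combinatorial obstacles to balance.

Section 4 derives from the same argument the exact efficiency bound, its computational complexity, and the optimal way to randomize matched pairs. Section 5 develops inference. For the Gaussian designs, it addresses the two problems that Wang and Hansen leave open: adjustment for many covariates, and tests that are exact under constant effects yet valid under heterogeneity. The general results hold for any weights, including the equal weights of individually randomized trials.

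## 2 Background, notation, and framework

### 2.1 Related work

Bai (2022) proves that matched pairs are optimal among stratified designs for the difference in means. Bai et al. (2024) study paired cluster trials with informative sizes. Hull (2026) shows that pairing asymptotically doubles the minimax risk for bounded outcomes when nothing is known about match quality. The loss we find arises when matches are good, and it has no upper bound.

Kallus (2018) and Harshaw et al. (2024) optimize balance for a fixed estimator. In our notation, the Gram–Schmidt Walk of Harshaw et al. meets a positive definite guarantee $C$ when $1/(C^{-1})_{ii}\ge w_i^2$ for all $i$. The ratio of $C_{ii}$ to $1/(C^{-1})_{ii}$ is unbounded, and the condition excludes the singular matrices that express exact balance. Theorem 1 narrows the gap between necessary and sufficient diagonal conditions to $\pi/2$.

Joint optimization of design and estimator goes back to survey sampling (Godambe and Joshi 1965; Isaki and Fuller 1982). The closest antecedent of Theorem 2 is Mukerjee and Sengupta (1989), who optimize linear unbiased sampling strategies under a correlated model. Our optimal linear estimator is a two-arm counterpart of theirs, and our dual formula is of the type due to Elfving (1952). Aronow and Lopatto (2026), Sudijono et al. (2026) and Hull (2026) solve joint problems in which only outcome ranges are known.

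Gaussian sign rounding and the constant $\pi/2$ are classical (Grothendieck 1953; Goemans and Williamson 1995; Nesterov 1998). They have been used to design experiments for constant-effect linear models (Bhat et al. 2020) and for spillover estimation (Borusyak et al. 2026). Guo et al. (2025) threshold a Gaussian vector, retain Horvitz–Thompson weights, and optimize locally. Doudchenko et al. (2021) choose weights and assignments together, without requiring unbiasedness for a prescribed SATE. To our knowledge, using the Gaussian magnitudes to secure unbiasedness is new.

Finite-sample intervals for the SATE typically assume bounded outcomes (Sandoval et al. 2026). Under one-sided restrictions on effects, exact methods exist for attributable effects (Rosenbaum 2001) and for extreme individual effects (Caughey et al. 2023). Theorem 3 concerns the average effect on an unbounded outcome.

### 2.2 Notation and Assumptions

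There are $n$ clusters with known weights $w_i>0$ summing to one. Cluster $i$ has fixed potential outcomes $y_{i1}$ and $y_{i0}$, and there is no interference between clusters. Put $m_i=(y_{i1}+y_{i0})/2$ and $\delta_i=y_{i1}-y_{i0}$. Code treatment as $S_i=1$ and control as $S_i=-1$. With $\circ$ denoting the entrywise product, the observed outcomes and the SATE are

$$Y=m+\tfrac12 S\circ\delta,\qquad \tau=w^\top\delta .$$

A *strategy* consists of a random seed $U$, a design and an estimator. The design repeatedly selects an unassigned cluster and its arm, as a measurable function of $U$ and the outcomes seen so far. It is *nonadaptive* if $S$ depends on $U$ alone. The estimator $\hat\tau$ is any measurable function of $(U,Y)$. The strategy is *unbiased* if $E\hat\tau=\tau$ for every population $(m,\delta)\in\mathbb R^{2n}$.

A *linear strategy* draws the assignment $S$ and a square-integrable vector $a$ in advance, with $(S,a)$ distributed as $(-S,-a)$. It reports

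$$\hat\tau=2a^\top Y=2a^\top m+u^\top\delta,\qquad u=S\circ a .$$

Symmetry gives $Ea=0$ and $E(au^\top)=0$. Hence the strategy is unbiased exactly when $Eu=w$, and

$$\operatorname{var}(\hat\tau)=4m^\top E(aa^\top)m+\delta^\top\operatorname{cov}(u)\,\delta. \tag{1}$$

The Horvitz–Thompson estimator is the case $u\equiv w$.

Any square-integrable random vector $a$ with $E|a_i|\ge w_i$ for all $i$ *generates* an unbiased linear strategy. First multiply $a$ by a fair sign to make it symmetric. Then set

$$S_i=\xi_i\operatorname{sign}(a_i),\qquad E\xi_i=w_i/E|a_i|, \tag{2}$$

where the signs $\xi_i$ are independent of each other and of $a$, and $\operatorname{sign}(0)$ is a fair coin. This gives $Eu_i=E\xi_i\,E|a_i|=w_i$. Every cluster is treated with probability one half.

## 3 Inconsistency of all estimators under pair randomization

Suppose the clusters form $B$ pairs with weights $w_{b1}\ge w_{b2}$, and let $q_b=w_{b2}/w_{b1}$. *Pair randomization* treats one cluster in each pair, chosen by independent fair coins. Let $\mathcal F$ be the class of well-matched populations: those for which there are real numbers $\alpha_b$ with $|y_{iz}-\alpha_b|\le1$ for all $i$ in pair $b$ and $z=0,1$.

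**Proposition 1.** *Let $\Delta=\sum_b(w_{b1}-w_{b2})$. Under pair randomization,*

$$4\Delta^2\le\inf_{\hat\tau}\sup_{\mathcal F}E(\hat\tau-\tau)^2\le4\Delta^2+4\sum_b(w_{b1}+w_{b2})^2 .$$

*The estimator of Imai et al. (2009) satisfies the upper bound.*

Thus no estimator is uniformly consistent over $\mathcal F$ unless $\Delta\to0$. The Hájek estimator is consistent only because its regularity conditions limit the spread of the $\alpha_b$.

A small change of design removes the obstacle. Independently across pairs, assign the larger cluster by a fair coin, and put the smaller cluster in the opposite arm with probability $(1+q_b)/2$. Call this *relaxed pairing*, and use

$$\hat\tau=2\sum_b w_{b1}S_{b1}(Y_{b1}-Y_{b2}).$$

This is the strategy generated by $(a_{b1},a_{b2})=\pm w_{b1}(1,-1)$, so it is exactly unbiased. The $\alpha_b$ cancel, and its variance is at most $16\sum_b w_{b1}^2$ throughout $\mathcal F$.

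**Remark 1.** The obstacle is special to pairs. Suppose a fraction $p_b\in(0,1)$ of the $n_b\ge3$ clusters in stratum $b$ is treated completely at random. With $Z_i=(1+S_i)/2$ and bars denoting simple stratum means,

$$\sum_b\sum_{i\in b}\frac{\bar w_b+\frac{n_b-1}{n_b-2}(w_i-\bar w_b)}{p_b(1-p_b)}\,(Z_i-p_b)(Y_i-\bar Y_b)$$

is unbiased for $\tau$ and is unaffected by stratum outcome levels.

## 4 Optimal choice of design and estimator

### 4.1 Attainable variances

Call a positive semidefinite matrix $C$ *attainable* if some unbiased strategy has $\operatorname{var}(\hat\tau)\le4Y^\top CY$ in every population with $\delta=0$. In such populations $Y=m$ is fixed. Attainability is therefore a minimal requirement for $4Y^\top CY$ to be a conservative variance estimator.

If $C_{ii}\ge\frac\pi2w_i^2$ for all $i$, then $a\sim\mathcal N(0,C)$ satisfies $E|a_i|\ge w_i$. We call the strategy it generates the *Gaussian strategy* with covariance $C$.

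**Theorem 1.** *Let $C$ be positive semidefinite.*

*(a) $C$ is attainable if and only if $C=E(aa^\top)$ for a random vector $a$ with $E|a_i|\ge w_i$ for all $i$. In particular, $C_{ii}\ge w_i^2$ is necessary.*

*(b) If $C_{ii}\ge\frac\pi2w_i^2$ for all $i$, the Gaussian strategy is unbiased and*

$$\operatorname{var}(\hat\tau)\le E(4Y^\top CY)\quad\text{for every population }(m,\delta).$$

*(c) For every $c\in(0,\pi/2)$ there are $n$, equal weights $w_i$, and an unattainable $C$ with $C_{ii}=cw_i^2$ for all $i$.*

By (a), adaptive assignment and nonlinear estimation add no guarantees to those of the construction (2). By (b), the investigator may choose the correlation structure of $C$ freely. In particular, $C$ may vanish on any space of nuisance patterns that contains no coordinate vector. The bound in (b) allows effects that correlate arbitrarily with cluster sizes.

### 4.2 The efficiency bound

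To choose among guarantees, let $\Omega$ be a positive definite working covariance for outcomes centered at prior guesses, and put $Q=\Omega^{-1}$. Let $\mathcal P(\Omega)$ contain all laws of $(m,\delta)$ under which, for every fixed $s\in\{\pm1\}^n$, the vector $m+s\circ\delta/2$ has second-moment matrix at most $\Omega$ in the semidefinite order. The *anticipated variance* of an unbiased strategy is the supremum over $\mathcal P(\Omega)$ of its expected design variance. The model serves only to rank strategies, since unbiasedness is required in every fixed population.

Let $\mathcal S$ be the convex hull of $\{ss^\top:s\in\{\pm1\}^n\}$, and define

$$V(\Sigma)=4w^\top(Q\circ\Sigma)^{-1}w,\qquad V^*=\min_{\Sigma\in\mathcal S}V(\Sigma).$$

The inverse exists because $Q\circ\Sigma\succeq\lambda_{\min}(Q)I$, by the Schur product theorem.

**Theorem 2.** *(a) Fix a nonadaptive design with $S$ distributed as $-S$ and $E(SS^\top)=\Sigma$. The least anticipated variance of an unbiased estimator is $V(\Sigma)$. It is attained by $2a^\top Y$ with*

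$$a=Q(S\circ\lambda),\qquad\lambda=(Q\circ\Sigma)^{-1}w. \tag{3}$$

*(b) The least anticipated variance over all unbiased strategies is $V^*$, and*

$$\begin{aligned}V^*&=4\min\{E(a^\top\Omega a):E|a_i|\ge w_i\text{ for all }i\}\\&=4\max\{(w^\top h)^2:(s\circ h)^\top Q(s\circ h)\le1\text{ for all }s\in\{\pm1\}^n\}.\end{aligned} \tag{4}$$

*(c) There is a vector $h$ with $w^\top h=1$ and the following property. Let $k>0$, let $m\sim\mathcal N(0,\Omega)$ and $\tau\sim\mathcal N(0,kV^*)$ be independent, and let $\delta=\tau h$. Then every strategy, biased or not, has mean squared error at least $kV^*/(k+1)$. The analogous statement holds for the design in (a), with $V(\Sigma)$ in place of $V^*$.*

Part (c) shows that accepting bias gains little once the SATE may be several standard errors from its prior guess.

**Corollary 1.** *Let $C^*$ solve the semidefinite program*

$$\text{minimize }\operatorname{tr}(C\Omega)\quad\text{subject to }C\succeq0,\quad C_{ii}\ge w_i^2\text{ for all }i.$$

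*The Gaussian strategy with covariance $\frac\pi2C^*$ has anticipated variance at most $\frac\pi2V^*$. Approximating $V^*$ within any fixed factor smaller than $\pi/2$ is NP-hard, even for equal weights.*

### 4.3 Optimal randomization of matched pairs

Let $\Omega$ be block diagonal over pairs, with variances $\sigma^2$ and within-pair correlation $\rho\in(0,1)$. Write $r_b=-E(S_{b1}S_{b2})$, so that pair $b$ is split between the arms with probability $(1+r_b)/2$. Pair randomization has $r_b=1$, independent coin flips have $r_b=0$, and relaxed pairing has $r_b=q_b$.

**Proposition 2.** *In this model,*

$$V(\Sigma)=4\sigma^2(1-\rho^2)\sum_b w_{b1}^2\left\{1+\frac{(q_b-\rho r_b)^2}{1-\rho^2r_b^2}\right\}. \tag{5}$$

*(a) The choice $r_b=\min(1,q_b/\rho)$ attains $V^*$. Pair randomization exceeds $V^*$ by*

$$4\sigma^2\sum_b(\rho w_{b1}-w_{b2})_+^2 .$$

*(b) Coin flips improve on pair randomization in pair $b$ exactly when $\rho>2q_b/(1+q_b^2)$. If some $q_b<1$, the ratio of (5) under pair randomization to (5) under coin flips tends to infinity as $\rho\to1$.*

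*(c) Relaxed pairing satisfies $V(\Sigma)\le\frac98V^*$ for every $\rho$ and all cluster sizes.*

Each design is credited here with its best unbiased estimator. The intuition for (a) is that a well-matched small cluster is a good comparator for its large partner, so it deserves more than its own weight. Occasionally placing both in the same arm cancels the bias that this extra weight would cause.

By (c), a nearly optimal design can be chosen without knowing $\rho$. The estimator (3) uses a working value of $\rho$ but is unbiased for any value. If clusters have unequal variances $\sigma_i^2$, the proposition holds with $\sigma_iw_i$ in place of $\sigma w_i$, including in the labeling and in $q_b$.

## 5 Design-based inference for the Gaussian strategy

### 5.1 Variance estimation

Consider a Gaussian strategy with covariance $C$ and corresponding correlation matrix $R$. Potential outcomes are fixed throughout this section. For $\ell\in\mathbb R$, define

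$$T(\ell)=2a^\top(Y-\ell S/2),\qquad\hat v(\ell)=4(Y-\ell S/2)^\top C\,(Y-\ell S/2).$$

Then $T(0)=\hat\tau$ and $ET(\ell)=\tau-\ell$. The root of $T(\ell)=0$ is the Hájek-type ratio $\hat\tau/\sum_iu_i$.

**Proposition 3.** *For every population and every $\ell$,*

$$E\hat v(\ell)-\operatorname{var}T(\ell)=\sum_{i,j}w_iw_j(\delta_i-\ell)(\delta_j-\ell)\Big(1-\sqrt{1-R_{ij}^2}\Big)\ge0 .$$

### 5.2 Score-based testing and finite-sample coverage

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *The following hold for all $n$, $w$ and $m$.*

*(a) If effects are constant, then $\hat v(\tau)$ is nonrandom and $T(\tau)\sim\mathcal N\{0,\hat v(\tau)\}$ exactly.*

*(b) If $C_{ii}=\frac\pi2w_i^2$ and $\delta_i\ge\ell$ for all $i$, then for every $z\ge0$,*

$$P\left\{\tau\ge\ell+T(\ell)-z\,\hat v(\ell)^{1/2}\right\}\ge\Phi(z).$$

For example, if treatment harms no cluster, then $\hat\tau-1.645\,(4Y^\top CY)^{1/2}$ is a 95% lower confidence bound for the SATE. This remains true if one cluster dominates the trial or if the entire effect is concentrated in a few clusters. By (a), the normal quantile cannot be reduced.

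For effects of unrestricted sign, consider a sequence of trials. Put $\bar v=E\hat v(\tau)$ and $c_i=C_{ii}^{1/2}(\delta_i-\tau)$, and let $\|\cdot\|$ denote the Euclidean or operator norm.

**Condition 1.** $\bar v>0$, $\|R\|=O(1)$, $\sum_ic_i^2=O(\bar v)$, and $\max_ic_i^2=o(\bar v)$.

The last two requirements hold if effects are bounded, $\max_iC_{ii}=O(n^{-2})$, and $n\bar v$ is bounded away from zero. No Lindeberg or moment condition is placed on the outcome levels $m$.

**Theorem 4.** *Under Condition 1, $\hat v(\tau)/\bar v\to1$ in probability, and for every $z>0$,*

$$\limsup P\left\{|T(\tau)|>z\,\hat v(\tau)^{1/2}\right\}\le2\{1-\Phi(z)\}.$$

The score confidence set $\{\ell:T(\ell)^2\le z^2\hat v(\ell)\}$ is therefore exact under constant effects and asymptotically conservative otherwise. It is found by solving a quadratic inequality.

### 5.3 Covariate adjustment

Let $X$ be any covariate matrix with rows $x_i^\top$, possibly including stratum indicators. Put $D=\operatorname{diag}(w)$, and let $M$ project onto the orthogonal complement of the columns of $DX$. Suppose $\eta=\min_iM_{ii}>0$, so that the largest leverage is $1-\eta$. Define

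$$\mathrm{RSS}=\min_\beta\sum_iw_i^2(Y_i-x_i^\top\beta)^2=Y^\top DMDY .$$

**Corollary 2.** *The Gaussian strategy with $C=\frac{\pi}{2\eta}DMD$ is unbiased and balances the covariates exactly: $X^\top a=0$ almost surely. It has $\|R\|\le1/\eta$, and $2\pi\,\mathrm{RSS}/\eta$ is a conservative estimator of its variance. For $K<4/\eta$, there is no unbiased strategy for which $K\cdot\mathrm{RSS}$ is conservative in every population.*

The number of covariates enters only through $\eta$. Theorem 4 therefore allows it to be any fixed fraction of $n$ below one, provided that leverages stay away from one.

If $\eta>1/2$, Saunderson et al. (2012, Theorem 4.2) show that some correlation matrix $R$ satisfies $RDX=0$. The choice $C=\frac\pi2DRD$ then combines exact balance with the finite-sample bound of Theorem 3(b).

## 6 Example: the cluster sizes of a child nutrition study

Wang and Hansen (2024, Table 1) analyze the OSNAP trial. Its ten pairs have sizes (320, 110), (142, 68), (80, 75), (95, 43), (67, 52), (55, 38), (46, 39), (39, 38), (40, 36) and (34, 31), so $\Delta=388/1448\approx0.27$. Table 1 evaluates (5) at these sizes. The correlations are hypothetical planning values, not estimates from the trial.

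*Table 1. Anticipated variance relative to $V^*$, and the optimal probability of splitting the largest pair.*

| $\rho$ | Pair randomization | Coin flips | Split probability |
|---|---|---|---|
| 0.5 | 1.02 | 1.19 | 0.84 |
| 0.7 | 1.19 | 1.21 | 0.75 |
| 0.8 | 1.45 | 1.22 | 0.71 |
| 0.9 | 2.29 | 1.22 | 0.69 |

Pair randomization loses little at moderate correlations. At $\rho=0.9$ its variance is more than twice the optimum.

## 7 Discussion

The conflict between consistency and precision in paired cluster trials originates in the design. Once analysis weights are randomized together with treatment, the attainable variances have an exact description, and up to $\pi/2$ they are limited only one cluster at a time.

The results have several limitations. The Gaussian strategy pays its factor $\pi/2$ even when there is nothing to balance. The optimal strategy (3) avoids that cost, but Theorems 3 and 4 do not cover it. The finite-sample bound under heterogeneity is one-sided and needs a known lower limit on effects. Finally, the proposed designs generally have random arm sizes, and their weights must be recorded at randomization. Optimal strategies under a fixed treatment budget remain to be studied.

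## Supplementary Material: Proofs

### S1 Proposition 1 and Remark 1

*Proof of Proposition 1.* For $t=\pm1$, give both clusters of pair $b$ the midpoint $\alpha_b$, and set $\delta_{b1}=2t$ and $\delta_{b2}=-2t$. These populations lie in $\mathcal F$ and have $\tau=2t\Delta$. Under pair randomization, both observed outcomes in pair $b$ equal $\alpha_b+tS_{b1}$.

Draw the $\alpha_b$ independently and uniformly from $[-A,A]$. The laws of $(U,Y)$ under $t=1$ and $t=-1$ are then within $B/A$ in total variation. Since $\frac12\{(x-2\Delta)^2+(x+2\Delta)^2\}\ge4\Delta^2$ for all $x$, every estimator has average risk at least $4\Delta^2(1-B/A)$. Let $A\to\infty$.

The estimator of Imai et al. is $\sum_b(w_{b1}+w_{b2})S_{b1}(Y_{b1}-Y_{b2})$. Its bias is $-\frac12\sum_b(w_{b1}-w_{b2})(\delta_{b1}-\delta_{b2})$, which is at most $2\Delta$ in absolute value on $\mathcal F$. The pair contrasts are independent and lie in $[-2,2]$, which gives the variance term. ∎

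*Proof of Remark 1.* Work in one stratum. Let $\lambda_i$ be the displayed fraction, and let $H=I-\mathbf 1\mathbf 1^\top/n_b$. The stratum contributes $g^\top Y$, where $g=H\{\lambda\circ(Z-p_b\mathbf 1)\}$. Since $Eg=0$,

$$E(g^\top Y)=E(g\circ Z)^\top\delta=\delta^\top\{H\circ\operatorname{cov}(Z)\}\lambda .$$

Here $\operatorname{cov}(Z)=p_b(1-p_b)\frac{n_b}{n_b-1}H$ and $H\circ H=(1-2/n_b)I+\mathbf 1\mathbf 1^\top/n_b^2$. So $H\circ\operatorname{cov}(Z)$ multiplies constant vectors by $p_b(1-p_b)$ and centered vectors by $p_b(1-p_b)\frac{n_b-2}{n_b-1}$. It therefore maps $\lambda$ to $(w_i)_{i\in b}$. ∎

### S2 Theorem 1

#### S2.1 Two lemmas

**Lemma 1.** *Fix a strategy, $\Omega\succ0$ and a nonzero $h\in\mathbb R^n$. Let $E_t$ denote expectation when $\delta=th$ and $m\sim\mathcal N(0,\Omega)$ independently of the seed. Put $\mathcal I=\frac14(S\circ h)^\top Q(S\circ h)$, and suppose $E_t\mathcal I\le J$ for all $t$.*

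*(i) If the strategy is unbiased, then $E_0\hat\tau^2\ge(w^\top h)^2/J$.*

*(ii) If $t\sim\mathcal N(0,K)$ independently of $m$ and $U$, then $E(\hat\tau-\tau)^2\ge(w^\top h)^2/(K^{-1}+J)$.*

*Proof.* Let $s(U,y)$ be the assignment produced when the design is run with $y_i$ as the outcome of cluster $i$. By induction over the steps of the design, $S=s$ if and only if $s(U,m+ts\circ h/2)=s$. Summing over $s$ shows that, given $U$, the vector $Y$ has density

$$y\mapsto\varphi_\Omega\{y-t\,s(U,y)\circ h/2\},$$

where $\varphi_\Omega$ is the $\mathcal N(0,\Omega)$ density. The likelihood ratio of $(U,Y)$ relative to $t=0$ is therefore

$$L_t=\exp(tN-t^2\mathcal I/2),\qquad N=\tfrac12(S\circ h)^\top QY .$$

(i) We have $L_t^2=L_{2t}\exp(t^2\mathcal I)$, and $\mathcal I$ is bounded. Hence, as $t\to0$,

$$E_0(L_t-1)^2=E_{2t}\exp(t^2\mathcal I)-1\le t^2J+O(t^4).$$

We may assume $E_0\hat\tau^2<\infty$, which makes $\hat\tau$ integrable under every $t$. Unbiasedness gives $tw^\top h=E_0\{\hat\tau(L_t-1)\}$. Apply the Cauchy–Schwarz inequality and let $t\to0$.

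(ii) By the form of $L_t$, the posterior law of $t$ is normal with variance $(K^{-1}+\mathcal I)^{-1}$. The mean squared error is thus at least $(w^\top h)^2E\{(K^{-1}+\mathcal I)^{-1}\}$. Apply Jensen's inequality. ∎

**Lemma 2.** *Let $\Sigma\in\mathcal S$, and let $S$ be symmetric with $E(SS^\top)=\Sigma$. The vectors in (3) satisfy*

$$E(S\circ a)=w,\qquad E(a^\top\Omega a)=E\{(S\circ\lambda)^\top Q(S\circ\lambda)\}=w^\top\lambda=V(\Sigma)/4 .$$

*If $\Sigma$ minimizes $V$ over $\mathcal S$, then also*

$$(s\circ\lambda)^\top Q(s\circ\lambda)\le w^\top\lambda\quad\text{for every }s\in\{\pm1\}^n. \tag{6}$$

*Proof.* Direct calculation gives $E(S\circ a)=(Q\circ\Sigma)\lambda=w$ and $E(a^\top\Omega a)=\lambda^\top(Q\circ\Sigma)\lambda=w^\top\lambda$. At a minimizer, the derivative of $V$ in the direction $ss^\top-\Sigma$ is nonnegative. That derivative is $-4\lambda^\top\{Q\circ(ss^\top-\Sigma)\}\lambda$, which gives (6). ∎

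Every $\Sigma\in\mathcal S$ arises from a symmetric design. Take a minimizer and set $h=\lambda/(w^\top\lambda)$. Then $w^\top h=1$, and (6) gives $\mathcal I\le1/V^*$ for every assignment. By Lemma 1,

$$E_0\hat\tau^2\ge V^*\quad\text{for every unbiased strategy}. \tag{7}$$

#### S2.2 The proof of Theorem 1

(a) Let $\mathcal K=\{E(aa^\top):E|a_i|\ge w_i\text{ for all }i\}$. Every member of $\mathcal K$ is attainable, by (1) and (2). For the converse we use three properties of $\mathcal K$.

1. It is convex, because laws can be mixed.
2. It is stable under addition of positive semidefinite matrices. Adding independent centered Gaussian noise to $a$ cannot decrease $E|a_i|$.
3. It is closed. Suppose $E(a^{(k)}a^{(k)\top})\to C$ with $E|a^{(k)}_i|\ge w_i$. Bounded second moments make the $a^{(k)}$ tight and uniformly integrable, so a subsequence converges in law to some $a$ with $E|a_i|\ge w_i$. Fatou's lemma gives $E(aa^\top)\preceq C$, and property 2 gives $C\in\mathcal K$.

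Suppose $C$ is attainable but not in $\mathcal K$. By separation, some symmetric $\Omega$ satisfies

$$\operatorname{tr}(C\Omega)<\inf_{C'\in\mathcal K}\operatorname{tr}(C'\Omega).$$

Property 2 forces $\Omega\succeq0$. Adding a small multiple of $I$ preserves the strict inequality, so we may take $\Omega\succ0$.

For this $\Omega$, the vector $a$ of Lemma 2 at a minimizer has $E|a_i|\ge E(S_ia_i)=w_i$. The infimum is therefore at most $V^*/4$. On the other hand, averaging the guarantee over $m\sim\mathcal N(0,\Omega)$ and using (7) gives $4\operatorname{tr}(C\Omega)\ge V^*$. This is a contradiction.

Finally, $C_{ii}=Ea_i^2\ge(E|a_i|)^2\ge w_i^2$ on $\mathcal K$.

(b) Unbiasedness follows from (2). The inequality is the case $\ell=0$ of Proposition 3, which is proved independently in S6.

(c) We use Grothendieck's classical example. Let $k_d=E|\theta_1|$ for $\theta$ uniform on the unit sphere of $\mathbb R^d$, so that $\sqrt d\,k_d\to\sqrt{2/\pi}$. Choose $d$ and $\epsilon>0$ with $\sqrt{cd}\,(k_d+\epsilon)<1$. By the uniform law of large numbers on the sphere, there are unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ such that

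$$n^{-1}\sum_i|v_i^\top g|\le(k_d+\epsilon)\|g\|\quad\text{for all }g\in\mathbb R^d .$$

Put $w_i=1/n$ and $C_{ij}=c\,v_i^\top v_j/n^2$. If $C=E(aa^\top)$, then $a$ lies in the range of $C$ almost surely. Hence $a_i=\sqrt c\,v_i^\top g/n$ for a random vector $g$ with $E(gg^\top)=I_d$. It follows that

$$\sum_iE|a_i|\le\sqrt c\,(k_d+\epsilon)E\|g\|\le\sqrt{cd}\,(k_d+\epsilon)<1=\sum_iw_i .$$

By (a), $C$ is not attainable. ∎

### S3 Theorem 2

Consider an unbiased linear strategy and a law in $\mathcal P(\Omega)$. Conditioning on the seed shows that the expected design variance is at most

$$E\hat\tau^2\le4E(a^\top\Omega a). \tag{8}$$

The law with $m\sim\mathcal N(0,\Omega)$ and $\delta=0$ belongs to $\mathcal P(\Omega)$. So every unbiased strategy has anticipated variance at least $E_0\hat\tau^2$.

(a) Lemma 2 and (8) give the upper bound. For the lower bound take $h=\lambda/(w^\top\lambda)$. The design is nonadaptive, so $E_t\mathcal I=1/V(\Sigma)$ for all $t$, and Lemma 1(i) applies.

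(b) The first claim follows from (a) and (7).

Any $a$ that is feasible in the first line of (4) generates an unbiased strategy. By (7) and (8), $4E(a^\top\Omega a)\ge V^*$. Lemma 2 supplies a feasible $a$ with equality.

Any nonzero $h$ that is feasible in the second line has $\mathcal I\le1/4$. Applying Lemma 1(i) to an optimal strategy gives $V^*\ge4(w^\top h)^2$. By (6), the vector $h=\lambda/(w^\top\lambda)^{1/2}$ is feasible, and it gives equality.

(c) Apply Lemma 1(ii) with $h=\lambda/(w^\top\lambda)$, $J=1/V$ and $K=kV$, where $V$ is $V^*$ or $V(\Sigma)$ as appropriate. ∎

### S4 Corollary 1

If $a$ attains the minimum in (4), then $E(aa^\top)$ is feasible for the program. Hence $4\operatorname{tr}(C^*\Omega)\le V^*$. By (8), the Gaussian strategy has anticipated variance at most $2\pi\operatorname{tr}(C^*\Omega)\le\frac\pi2V^*$.

For hardness we use Theorem 3.1 of Bhattiprolu et al. (2018) with $r=1$, which extends Briët et al. (2015). Fix a rational $\epsilon>0$ and put $\gamma=\sqrt{2/\pi}+\epsilon$. That theorem maps a 3-CNF formula in polynomial time to a symmetric $n\times n$ matrix $A$ with two properties:

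- If the formula is satisfiable, then $Ax=x$ for some $x\in\{\pm1\}^n$.
- Otherwise, $\|Ag\|_1\le\gamma\sqrt n\,\|g\|$ for all $g\in\mathbb R^n$.

Take $w_i=1/n$ and $Q=A^2+\epsilon I$. In the first case, the choice $a=\pm x/n$ in (4) gives $V^*\le4/n$. In the second case, every sign vector $s$ has $\|As\|=\max_{\|g\|=1}s^\top Ag\le\gamma\sqrt n$. So $h=\{n(\gamma^2+\epsilon)\}^{-1/2}\mathbf 1$ is feasible in (4), and $V^*\ge4/\{n(\gamma^2+\epsilon)\}$. The ratio of the two bounds tends to $\pi/2$ as $\epsilon\to0$. ∎

### S5 Proposition 2

The matrix $Q\circ\Sigma$ is block diagonal, with blocks

$$\frac1{\sigma^2(1-\rho^2)}\begin{pmatrix}1&\rho r_b\\\rho r_b&1\end{pmatrix}.$$

Inverting them gives (5). Every $(r_b)\in[-1,1]^B$ is realized by a design with independent pairs, so each pair may be treated separately. Drop the index $b$ and put $g(x)=(q-x)^2/(1-x^2)$.

(a) On $(-1,1)$ we have $g'(x)=-2(q-x)(1-qx)/(1-x^2)^2$. The minimum of $g$ over $[-\rho,\rho]$ is therefore at $\min(\rho,q)$. If $\rho>q$, the excess at $r=1$ is $4\sigma^2(1-\rho^2)w_1^2g(\rho)=4\sigma^2(\rho w_1-w_2)^2$.

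(b) Apart from the factor $4\sigma^2w_1^2$, the pair contributes $1+q^2-2\rho q$ at $r=1$ and $(1-\rho^2)(1+q^2)$ at $r=0$. Both claims follow.

(c) It suffices to show that $g(\rho q)-g\{\min(\rho,q)\}\le1/8$. This is trivial if $q=1$. If $q\le\rho$, then

$$g(\rho q)=\frac{q^2(1-\rho)^2}{1-\rho^2q^2}\le\frac{\rho^2(1-\rho)^2}{1-\rho^4}\le\frac{\rho}{1+\rho^2}\,\rho(1-\rho)\le\frac18 .$$

If $\rho<q<1$, use $g(\rho)\ge(q-\rho)^2/(1-\rho^2q^2)$ and $\rho\{2q-\rho(1+q)\}\le q^2/(1+q)$ to obtain

$$g(\rho q)-g(\rho)\le\frac{(1-q)\rho\{2q-\rho(1+q)\}}{1-\rho^2q^2}\le\frac{(1-q)q^2}{(1+q)(1-q^4)}=\frac{q}{(1+q)^2}\cdot\frac q{1+q^2}\le\frac18 .\qquad∎$$

### S6 Proposition 3

Put $e=\delta-\ell\mathbf 1$ and $\Sigma=E(SS^\top)$. Then $Y-\ell S/2=m+S\circ e/2$. By (1) and $ES=0$,

$$E\hat v(\ell)-\operatorname{var}T(\ell)=e^\top\{C\circ\Sigma-\operatorname{cov}(u)\}e .$$

Standard normal variables $G,G'$ with correlation $r$ satisfy

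$$E\operatorname{sign}(GG')=\tfrac2\pi\arcsin r,\qquad E|GG'|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big).$$

By (2), $C_{ii}^{1/2}E\xi_i=\sqrt{\pi/2}\,w_i$. For $i\ne j$ it follows that

$$C_{ij}\Sigma_{ij}=w_iw_jR_{ij}\arcsin R_{ij},$$

$$\operatorname{cov}(u_i,u_j)=w_iw_j\Big(\sqrt{1-R_{ij}^2}+R_{ij}\arcsin R_{ij}-1\Big).$$

On the diagonal, $C_{ii}-\operatorname{var}(u_i)=w_i^2$. This proves the identity.

The power series of $1-\sqrt{1-r^2}$ has nonnegative coefficients and converges on $[-1,1]$. By the Schur product theorem, applying it entrywise to $R$ gives a positive semidefinite matrix. ∎

### S7 Theorem 3

(a) Under constant effects, $T(\tau)=2a^\top m$ and $\hat v(\tau)=4m^\top Cm$.

(b) We use two results for a standard normal vector $x\in\mathbb R^n$.

- If $F:\mathbb R^n\to\mathbb R$ is convex and $F(x)$ is integrable, then $P\{F(x)\le EF(x)\}\ge1/2$ (Kwapień 1994).
- If $A$ is closed and $P(x\in A)\ge1/2$, then $P\{\operatorname{dist}(x,A)\le z\}\ge\Phi(z)$ for $z\ge0$ (Sudakov and Tsirelson 1974; Borell 1975).

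Write $a=C^{1/2}x$. Since $C_{ii}=\frac\pi2w_i^2$, every $\xi_i$ equals one. Thus

$$T(\ell)=F(x):=2m^\top C^{1/2}x+\sum_i(\delta_i-\ell)\,\big|(C^{1/2}x)_i\big| .$$

The function $F$ is convex because $\delta_i\ge\ell$, and $EF(x)=\tau-\ell$. Almost surely no $a_i$ vanishes, and then

$$\nabla F(x)=2C^{1/2}(Y-\ell S/2),\qquad\|\nabla F(x)\|^2=\hat v(\ell).$$

So although $F$ depends on unobserved potential outcomes, its gradient at the realized draw is observed.

Let $A=\{F\le\tau-\ell\}$. By the two cited results, with probability at least $\Phi(z)$ there is an $x'\in A$ with $\|x-x'\|\le z$. On that event, convexity gives

$$T(\ell)=F(x)\le F(x')+\nabla F(x)^\top(x-x')\le\tau-\ell+z\,\hat v(\ell)^{1/2}.\qquad∎$$

### S8 Theorem 4

#### S8.1 A variance inequality

**Lemma 3.** *Let $G\sim\mathcal N(0,R)$ and $G'\sim\mathcal N(0,I)$ be independent. For square-integrable $f_i=f_i(G_i,G_i')$,*

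$$\operatorname{var}\Big(\sum_if_i\Big)\le\|R\|\sum_i\operatorname{var}(f_i).$$

*Proof.* Let $\bar f_i=E(f_i\mid G_i)$. Conditioning on $G$ gives

$$\operatorname{var}\Big(\sum_if_i\Big)=\sum_iE\operatorname{var}(f_i\mid G_i)+\operatorname{var}\Big(\sum_i\bar f_i\Big).$$

Let $b_k\in\mathbb R^n$ collect the $k$th orthonormal Hermite coefficients of the $\bar f_i$. The last term equals $\sum_{k\ge1}b_k^\top R^{\circ k}b_k$. Since $(\|R\|I-R)\circ R^{\circ(k-1)}\succeq0$, we have $R^{\circ k}\preceq\|R\|I$. The last term is thus at most $\|R\|\sum_i\operatorname{var}(\bar f_i)$. The claim follows because $\|R\|\ge1$. ∎

#### S8.2 The proof of Theorem 4

Rescale outcomes so that $\bar v=1$. Put $\kappa=\|R\|$, $G_i=a_i/C_{ii}^{1/2}$ and $\mu_i=2C_{ii}^{1/2}m_i$. Writing $T=T(\tau)$ and $\hat v=\hat v(\tau)$, we have

$$T=\mu^\top G+\sum_ic_i\xi_i|G_i|,\qquad\hat v^{1/2}=\|R^{1/2}(\mu+c\circ S)\| .$$

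Here $ET=0$, $\operatorname{var}T\le1$ by Proposition 3, and $\mu^\top R\mu\le1$ because $ES=0$. Condition 1 says that $\kappa$ and $\|c\|$ are bounded and $\|c\|_\infty\to0$.

Represent $G=R^{1/2}x$ and $\xi_i=\operatorname{sign}(G_i'+\theta_i)$, where $(x,G')$ is standard normal in $\mathbb R^{2n}$ and $\theta_i\in(0,\infty]$.

*Smoothing.* Fix $\epsilon>0$. For a smooth compactly supported function $\phi$ and $\chi(t)=\tanh(t/\zeta)$, define

$$\psi_i=\phi(G_i)\,\chi(G_i'+\theta_i),\qquad\tilde S_i=\chi(G_i)\,\chi(G_i'+\theta_i).$$

Choose $\phi$ close to $|\cdot|$ in Gaussian $L^2$, and $\zeta>0$ small, so that

$$E(\psi_i-\xi_i|G_i|)^2\le\epsilon^2,\qquad E(\tilde S_i-S_i)^2\le\epsilon^2 .$$

One choice serves for all $\theta_i$, because the normal density is bounded. As functions of $(G_i,G_i')$, both $\psi_i$ and $\tilde S_i$ have gradient and Hessian norms at most some $K$ depending only on $\epsilon$. Set

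$$\tilde T=\mu^\top G+\sum_ic_i(\psi_i-E\psi_i),\qquad\tilde s=\|R^{1/2}(\mu+c\circ\tilde S)\| .$$

Lemma 3 and the triangle inequality, respectively, give

$$E(T-\tilde T)^2\le\kappa\|c\|^2\epsilon^2,\qquad E(\hat v^{1/2}-\tilde s)^2\le\kappa\|c\|^2\epsilon^2. \tag{9}$$

*The denominator.* As a function of $(x,G')$, $\tilde s$ is Lipschitz with constant at most $\kappa K\|c\|_\infty\to0$. The Gaussian Poincaré inequality gives $\operatorname{var}(\tilde s)\to0$. Since $\epsilon$ is arbitrary, (9) implies $\operatorname{var}(\hat v^{1/2})\to0$. Together with $E\hat v=1$, this gives $\hat v\to1$ in probability.

*The numerator.* As a function of $(x,G')$, $\tilde T$ satisfies

$$\|\nabla\tilde T\|\le1+\sqrt\kappa\,K\|c\|=O(1),\qquad\|\nabla^2\tilde T\|\le\kappa K\|c\|_\infty\to0 .$$

Chatterjee (2009, Theorem 2.2) implies the following for a $C^2$ function $f$ of a standard normal vector. Its total variation distance from the normal law with the same mean and variance is at most

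$$2\sqrt5\,\sup\|\nabla f\|\,\sup\|\nabla^2f\|\,/\operatorname{var}(f).$$

Hence the bounded-Lipschitz distance between the law of $\tilde T$ and $\mathcal N(0,\operatorname{var}\tilde T)$ tends to zero along subsequences on which $\operatorname{var}\tilde T$ is bounded away from zero. It also tends to zero when $\operatorname{var}\tilde T\to0$, since both laws then concentrate at zero. By (9), and because $\epsilon$ is arbitrary, the distance between the law of $T$ and $\mathcal N(0,\operatorname{var}T)$ tends to zero.

Every subsequence has a further subsequence along which $\operatorname{var}T\to\nu\in[0,1]$. Along it, $T/\hat v^{1/2}$ converges in law to $\mathcal N(0,\nu)$. The stated bound follows. ∎

### S9 Corollary 2

We have $C_{ii}=\frac\pi2w_i^2M_{ii}/\eta\ge\frac\pi2w_i^2$, so Theorem 1(b) applies, with $4Y^\top CY=2\pi\,\mathrm{RSS}/\eta$. Since $CX=0$, we have $X^\top a=0$ almost surely. Since $R_{ij}=M_{ij}/(M_{ii}M_{jj})^{1/2}$ and $\|M\|=1$, we have $\|R\|\le1/\eta$.

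If $K\cdot\mathrm{RSS}$ is conservative for some unbiased strategy, then $(K/4)DMD$ is attainable. Theorem 1(a) gives $KM_{ii}\ge4$ for all $i$, so $K\ge4/\eta$. ∎
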